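\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Bfr}{\mathfrak{B}}
\newcommand{\Nfr}{\mathfrak{N}}
\newcommand{\Obj}{\mathbf{Obj}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{induct}[theorem]{Induction Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

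\title{A Short Proof that Contrastive Learning\\ with Random Masks Learns Sparse Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does contrastive learning with random masks recover a sparse dictionary? Why do the recovered features stay in place once the negative samples begin to matter? Wen and Li (2021) addressed these questions with a theorem about the whole training trajectory of a one-hidden-layer ReLU network, supported by a long series of gradient estimates.

We give a short, self-contained proof for the same data, network and algorithm. We compare the softmax of the loss with an ideal softmax that is invariant under sign changes of the latent variables. The comparison shows that all neurons of one atom share a \textbf{common gain}, which reduces training to one scalar recursion per atom. The theorem as printed is false, by a counting argument, so we prove a corrected form. It is modeled on the formal version in the appendix of Wen and Li, with stronger error bounds. For the larger values of the weight decay it covers a shorter time window, and we prove that its conclusion fails soon after that window.
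\end{abstract}

\section{Introduction}

Contrastive learning trains a network to match two augmented views of one input against many unrelated inputs. Wen and Li \cite{WL} analyzed it in a sparse coding model, where each input consists of a few dictionary atoms buried in much larger Gaussian noise. Their main result \cite[Theorem 3.4]{WL} concerns views produced by complementary random masks. It asserts that gradient descent from a random start drives the loss to $o(1)$ and aligns each neuron with $O(1)$ atoms.

Masks help because the two views share the signal but carry independent noise. The known proof is far longer than this explanation. Its hardest part begins after the weights have grown. The softmax over the negative samples then couples all neurons, and errors must be controlled for $d^{1.99}/\eta$ steps, where $d$ is the number of atoms and $\eta$ is the learning rate.

\begin{mdframed}[frametitle={Guiding Questions}]
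1. Is there one structural reason why the coupled dynamics remain simple?\\
2. For which neurons, and for how long, do the learned features persist?
\end{mdframed}

\subsection{Our Contributions}

\paragraph{A shorter proof.} We keep the three stages of \cite{WL}, but use none of its lemmas. Our only outside tools are standard tail bounds and Gaussian integration by parts. There are three savings.
\begin{enumerate}
\item The second stage is stopped as soon as the bias clears the noise. Over this short time, a Lipschitz inequality and a moment bound replace the case analysis of activation events.
\item In the last stage, one comparison of softmax weights yields all the gradient estimates for the sparse features. The original uses five gradient lemmas here, one of which needs its own induction over time.
\item The loss is read off from the same comparison. No comparator network or online-learning argument is needed.
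\end{enumerate}

\begin{mdframed}[frametitle={Common Gain}]
Up to second-order errors, the rest of the network acts on all neurons of an atom through one number. This number exceeds the weight decay when the atom is weakly represented, and is below it when the atom is strongly represented.
\end{mdframed}

\paragraph{A corrected statement.} The printed theorem cannot be proved verbatim, because two of its conclusions contradict each other. Our version differs from it in three ways.
\begin{itemize}
\item As in the authors' formal version \cite[Theorem E.1]{WL}, lower bounds are asserted for the coefficients favored by the initialization, and errors are bounded on an absolute scale.
\item Two constants of the model must satisfy explicit conditions.
\item We allow the whole range $\lambda\in[d^{-1.499},d^{-1.001}]$ of weight decay. With the constants of Corollary~\ref{cor:main}, we reach the end of the original time window when $\lambda\le d^{-1.492}$. For larger $\lambda$ we reach iteration $d^{0.498}/(\eta\lambda)$, which is less than \cite{WL} claims.
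\end{itemize}
Proposition~\ref{prop:sharp} gives the obstruction behind each change.

\subsection{Related Work}

\paragraph{Contrastive learning.} The model, the division into stages and the decoupling of noise by masks are due to \cite{WL}. That paper also compares the growth rates of two neurons of one atom, which is the precursor of our common gain. Ji et al.\ \cite{Ji} study linear encoders, for which masking deletes the diagonal of the covariance. Our first stage uses this identity. Pokle et al.\ \cite{Pokle} identify the global minimizers in a noiseless model with one active atom. Liao et al.\ \cite{Liao} carry the three-stage analysis over to imbalanced data and an attention layer. We know of no earlier simplification or correction of the theorem.

\paragraph{Feature learning in sparse coding models.} Thresholding as a way to decode sparse supports during gradient-based learning is standard; see Arora et al.\ \cite{AGMM}. Sorting neurons into potentially lucky and surely lucky ones at initialization comes from Allen-Zhu and Li \cite{AL}.

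\section{Problem Setup}\label{sec:setup}

\paragraph{Notations.} Throughout, $d$ is sufficiently large, and hidden constants may depend on the fixed constants of the model. The norm $\|\cdot\|$ is Euclidean, $\widetilde O$ hides powers of $\log d$, and $a\pm b$ denotes a number within $b$ of $a$. We set $\ell=\log\log d$ and $\delta=\ell^{-1/2}$.

\subsection{Data Distribution}

\begin{definition}[sparse coding model]
An input is $x=\M z+\xi\in\R^{d_1}$. The columns $\M_1,\dots,\M_d$ of $\M$, called atoms, are orthonormal, with $\|\M_j\|_\infty=\widetilde O(d_1^{-1/2})$. The latent variables $z_j\in\{-1,0,1\}$ are independent and symmetric, with $\Pr(z_j\ne0)=p=C_z\ell/d$. The noise $\xi$ is an independent centered Gaussian with covariance $\sigma^2\Id$, where $\sigma^2=\Theta(\sqrt{\log d}/d)$.
\end{definition}

\subsection{Learner Network and Contrastive Learning Algorithm}

Let $S_b(u)=\mathsf{ReLU}(u-b)-\mathsf{ReLU}(-u-b)$. The network is $f=(h_1,\dots,h_m)$, where $h_i(x)=S_{b_i}(\ip{w_i,x})$. We write $a_i=\M^\top w_i$, $a_{ij}=\ip{w_i,\M_j}$ and $w_i^\perp=w_i-\M a_i$.

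\begin{definition}[masks and loss]
Draw an input $x_p$ and a diagonal matrix $\DD$ with independent uniform $\{0,1\}$ entries. The two views are $x^+=2\DD x_p$ and $x^{++}=2(\Id-\DD)x_p$. Let $\Nfr$ consist of $N$ independent inputs, and let $\Bfr=\{x^{++}\}\cup\Nfr$. Then
\[
L(f)=\E\Big[\tau\log\sum_{x\in\Bfr}e^{\ip{f(x^+),f(x)-f(x^{++})}/\tau}\Big],
\qquad \Obj(f)=L(f)+\frac\lambda2\sum_i\|w_i\|^2 .
\]
Gradients of $L$ are taken through $f(x^+)$ only.
\end{definition}

\paragraph{Training.} The initial weights have independent centered Gaussian entries of variance $\sigma_0^2$. Each step subtracts $\eta\nabla_{w_i}\Obj$ from $w_i$. We allow an arbitrary error of norm at most $\|w_i\|/d_1$ in this gradient. By Chebyshev's inequality and a union bound, this covers SGD with fresh batches of sufficiently large polynomial size.

The biases are zero until the first iteration $T_1$ at which $\|w_i^{(t)}\|\ge K\|w_i^{(0)}\|$ for all $i$. (The constant $K$ is written $1000/c_0$ in \cite[Section 2.2]{WL}.) At $T_1$ we set $b_i=\sqrt{2\log d/d}\,\|w_i\|$. Afterwards, as long as $b_i\le b_{\max}=\polylog(d)/\sqrt d$, each step multiplies $b_i$ by
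\[
\max\big\{1+\eta/d,\ \|w_i^{(t+1)}\|/\|w_i^{(t)}\|\big\}.
\]

\paragraph{Parameters.} As in \cite{WL}, we take $m=d^{1.01}$, $N=d^{\Theta(1)}$, $\tau=\log^\kappa d$ with $\kappa\ge0$, and $\lambda\in[d^{-1.499},d^{-1.001}]$. For the polynomials left unspecified there, we allow
\[
d^{10}\le d_1\le d^{O(1)},\qquad d^{-O(1)}\le\sigma_0\le d_1^{-2},\qquad d^{-O(1)}\le\eta\le1 .
\]

\section{Main Results}

Fix $K>\sqrt{101}$, and put $\varepsilon=1/(K^2-1)$, $\gamma=0.01-\varepsilon>0$ and $\rho=d^{-\gamma/2}$. The initialization decides which neuron can learn which atom.

\begin{definition}[candidates and lucky pairs]
Let $\omega_{ij}=|a_{ij}^{(0)}|/\big(\sigma_0\sqrt{2(1+\varepsilon)\log d}\big)$, and set
\[
\N_i=\{j:\omega_{ij}\ge1-\delta\},\qquad \Mc_j=\{i:j\in\N_i\}.
\]
The pair $(i,j)$ is \emph{lucky} if $\omega_{ij}\ge1+\delta$. The set $\Mc_j^\star$ consists of the neurons $i$ for which $(i,j)$ is lucky and $\N_i=\{j\}$.
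\end{definition}

\subsection{Contrastive Learning With Augmentation}

Let $T_3=d^{1.01}/\eta$, $T_4=d^{1.99}/\eta$ and $T_*=\min\{T_4,\ d^{0.499-\gamma/2}/(\eta\lambda)\}$.

\begin{theorem}[learned features]\label{thm:main}
Suppose $C_z>\kappa+1$. With probability at least $1-d^{-5}$, the following hold for all iterations $T,t\in[T_3,T_*]$, all neurons $i$ and all atoms $j$.
\begin{enumerate}
\item[(a)] $\frac1T\sum_{s\le T}L(f_s)\le\frac1T\sum_{s\le T}\Obj(f_s)\le(\log d)^{\kappa+1-C_z+o(1)}=o(1)$.
\item[(b)] $|\N_i|=O(1)$, and $d^{\gamma-o(1)}\le|\Mc_j^\star|\le|\Mc_j|\le d^{\gamma+o(1)}=o(m/d)$.
\item[(c)] $|a_{ij}^{(t)}|\le\rho\,d^{o(1)}$. If $(i,j)$ is lucky, then also $|a_{ij}^{(t)}|\ge\rho\,d^{-o(1)}$.
\item[(d)] The residual $v_i=w_i-\sum_{j\in\N_i}a_{ij}\M_j$ and the dense part $w_i^\perp$ satisfy, at iteration $t$,
\[
\|v_i\|\le\frac{\rho\,d^{o(1)}}{\lambda d^2},\qquad
\|w_i^\perp\|\le\frac{\rho\,d^{o(1)}}{\lambda d^{3/2}\sqrt{d_1}} .
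\]
If $\N_i=\varnothing$, then $\|w_i^{(t)}\|=O(\|w_i^{(0)}\|)$.
\end{enumerate}
\end{theorem}

In \cite[Theorem E.1]{WL}, the bounds $O(1/(\lambda d^2))$ and $O(1/(\lambda d^{3/2}\sqrt{d_1}))$ are stated for single coordinates. Part (d) gives smaller bounds for the whole vectors. We can also recover the bounds in their printed form.

\begin{corollary}\label{cor:main}
Take $K=11$ and $c=0.0009$. For $t\in[T_3,T_*]$, all $|a_{ij}|$ are at most $\tau$, and lucky pairs have $|a_{ij}|\in[\tau/d^c,\tau]$. Every neuron that belongs to a lucky pair satisfies
\[
|a_{ik}|\le o(d^{-1/2})\|w_i\|\quad(k\notin\N_i),\qquad \|w_i^\perp\|\le o(d_1^{-1/2})\|w_i\|.
\]
If $\lambda\le d^{-1.492}$, then $T_*=T_4$.
\end{corollary}

\begin{proof}
Here $\gamma/2=1/1200<c$. Apply (c) and (d), using $\lambda\ge d^{-1.499}$ and $\|w_i\|\ge\rho\,d^{-o(1)}$.
\end{proof}

\subsection{Why the Statement Has to Change}

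The printed theorem asks for the two displayed bounds of Corollary~\ref{cor:main} for \emph{every} neuron. It also asks for $|a_{ij}|\ge\tau/d^c$ for all $j\in\N_i$ and all $t\in[T_3,T_4]$. We read its coefficient bounds in absolute value, as the symmetry $w_i\mapsto-w_i$ requires.

\begin{proposition}\label{prop:sharp}
Parts (iii) and (iv) below hold on the event of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Almost surely, at no iteration can sets $\N_i$ be chosen so that every neuron satisfies the two displayed bounds while every atom lies in $o(m/d)$ of the sets.
\item[(ii)] Every network has $L(f)=\Omega((\log d)^{\kappa+1-C_z})$. Thus $C_z>\kappa+1$ is necessary for (a).
\item[(iii)] If $K^2\ge126$ and $c<1/1000$, then no coefficient reaches $\tau/d^c$ during $[T_3,T_*]$.
\item[(iv)] Let $\lambda\ge d^{-1.489-\gamma/2}$, so that $d^{0.002}T_*\le T_4$. Then at some $t\in[T_3,d^{0.002}T_*]$ there are $j$ and $i\in\Mc_j^\star$ for which both $|a_{ij}|$ and $\|w_i\|$ equal $(1+o(1))d^{-0.1}$.
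\end{enumerate}
\end{proposition}

The coefficient in (iv) is too small to count as learned in the printed theorem, and too large to count as an error.

\section{Proof Intuition: The Common Gain Principle}

\paragraph{Why do neurons specialize?} While the weights are tiny, the softmax is uniform and the neurons evolve independently. With zero bias, training is a power iteration for $\M\M^\top$. Once the bias is on, a coefficient moves at speed about $pS_b(a_{ij})$. Coefficients below the bias stay where they are. Those above it grow at rate $p$ and outrun the bias, which grows at rate $1/d\ll p$.

\paragraph{Why do the features persist?} Once the bias clears the noise, neuron $i$ fires only when an atom of $\N_i$ is present. Two atoms rarely share a neuron. So the similarity of inputs with latents $z,z'$ is nearly $\sum_kF_kz_kz_k'$, where $F_k$ is the squared norm of the code of atom $k$.

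This expression does not involve the noise. It is also unchanged when one latent coordinate changes sign in all samples. The first-order errors in the gradient therefore average to zero, and we obtain
\[
a_{ij}\leftarrow a_{ij}+\eta\big(g_jS_{b_i}(a_{ij})-\lambda a_{ij}\big),
\]
where the gain $g_j$ does not depend on $i$. The relative error is about $\eta/d^2$ per step, which is harmless for $d^{1.99}/\eta$ steps. The gain falls below $\lambda$ when $F_j$ is large and exceeds $\lambda$ when $F_j$ is small. This fixes the common scale of the coefficients.

\section{Conclusion and Discussion}

In this model, the coupled phase of contrastive learning reduces to one scalar recursion per atom. The reduction also exposes a slow effect. The threshold takes the same amount from every neuron of an atom, while the gain is proportional to the size of the neuron, so weaker neurons eventually fade. For large $\lambda$, we leave open whether the error bounds, and the presence of at least one large singleton per atom, persist from $T_*$ to $T_4$. We have not treated the separate result of \cite{WL} on training without augmentation.

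\appendix
\bigskip
\begin{center}\LARGE\textsc{Appendix: Complete Proofs}\end{center}

\section{Proof Overview}

Stage I ends at $T_1$, when the bias is switched on. Stage II ends at $T_2=T_1+\lceil5d\ell/\eta\rceil$, when the bias is well above the noise. Stage III covers the rest of training.

\subsection{Preliminaries and Notations}

We write $X\lesssim Y$ for $X\le d^{O(\delta)}Y$. Note that $d^\delta$ is $d^{o(1)}$ but exceeds every power of $\log d$. Put
\[
W=K\sigma_0\sqrt{d_1}\le Kd_1^{-3/2},\qquad b_*=W\sqrt{2\log d/d},\qquad \Sigma=2\DD-\Id .
\]
Let $z(x)$ be the latent of a sample $x$, and let $z=z(x^+)=z(x^{++})$. If $\xi$ is the noise of $x_p$, then
\begin{equation}\label{eq:views}
x^+=\M z+\Sigma\M z+2\DD\xi,\qquad x^{++}=\M z-\Sigma\M z+2(\Id-\DD)\xi .
\end{equation}
Let $\pi$ be the probability vector on $\Bfr$ with $\pi_x\propto e^{\ip{f(x^+),f(x)}/\tau}$. Define
\[
\chi_i=\mathbf 1\{|\ip{w_i,x^+}|\ge b_i\},\quad
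Q_i=h_i(x^{++})-\sum_{x\in\Bfr}\pi_xh_i(x),\quad
G_i=\chi_iQ_i,\quad V_i=\E[G_ix^+].
\]
Up to the permitted error, the update is $w_i\leftarrow(1-\eta\lambda)w_i+\eta V_i$. That error is dominated by the error terms in each stage below.

For unit $u$ we have $\E\ip{u,x^+}^2\le4(p+\sigma^2)$. Hence every random variable $G$ satisfies
\begin{equation}\label{eq:cs}
\|\E[Gx^+]\|\le O(\sigma)\|G\|_{L^2}.
\end{equation}

\section{Some Technical Lemmas}

\begin{lemma}[initialization]\label{lem:init}
There are constants $r,C_0\ge1$ such that, with $\Xi=d^{C_0\delta}$, the following hold for all indices with probability at least $1-d^{-6}$.
\begin{enumerate}
\item[(a)] $\|w_i^{(0)}\|^2=(1\pm d^{-1/3})\sigma_0^2d_1$ and $\|a_i^{(0)}\|^2=(1\pm d^{-1/3})\sigma_0^2d$. Also $\omega_{ij}\le4$ and $\frac1d\sum_j\omega_{ij}^{12}=O(\log^{-6}d)$.
\item[(b)] $|\N_i|\le r$, and $|\Mc_j\cap\Mc_k|\le r$ for $j\ne k$.
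\item[(c)] $|\Mc_j|\le\Xi d^\gamma$. The set $\Mc_j^\star$ contains at least $d^\gamma/\Xi$ neurons with $\omega_{ij}\le1+2\delta$, and at least $d^\gamma/\Xi$ with $\omega_{ij}\ge1+4\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $a_{ij}^{(0)}/\sigma_0$ are independent standard Gaussians, so (a) is standard concentration. Each of the events $\omega_{ij}\ge1-\delta$, $\omega_{ij}\in[1+\delta,1+2\delta]$ and $\omega_{ij}\ge1+4\delta$ has probability $d^{-1-\varepsilon\pm O(\delta)}$. The counts in (b) are thus binomial with mean $d^{-\Omega(1)}$, and exceed $r$ with probability $d^{-\Omega(r)}$. Since $\N_i\subseteq\{j\}$ has probability $1-o(1)$ and is independent of $\omega_{ij}$, the counts in (c) are binomial with mean $d^{\gamma\pm O(\delta)}$. Chernoff's bound applies to them.
\end{proof}

We fix such an initialization from now on.

\begin{lemma}[typical samples]\label{lem:typ}
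Fix the weights and a unit vector $u$. With probability $1-e^{-\Omega(\log^2d)}$, the following hold for all $x\in\Bfr\cup\{x^+\}$ and $w\in\{u,w_1,\dots,w_m\}$.
\begin{enumerate}
\item[(a)] $|\supp z(x)|\le\log^2d$.
\item[(b)] $|\ip{w,\Sigma\M y}|\lesssim\|w\|\|y\|_1/\sqrt{d_1}$ whenever $y$ is $z$, some $a_l$, or a coordinate vector.
\item[(c)] $|\ip{w,x-\M z(x)}|\le\|w\|\log^2d/\sqrt d$.
\item[(d)] $\|\DD w\|\ge\|w\|/5$ if $\|\M^\top w\|\ge\|w\|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound. Part (b) is Hoeffding's inequality for the signs in $\Sigma$, as $\|\M y\|_\infty=\widetilde O(\|y\|_1/\sqrt{d_1})$. Part (c) follows from \eqref{eq:views}, (b) and the Gaussian tail. For (d), apply (b) to $2\M^\top\DD w=\M^\top w+\M^\top\Sigma w$.
\end{proof}

The quantities we integrate have polynomially bounded moments, after the scale of the neuron is factored out. By Cauchy--Schwarz, atypical samples contribute $e^{-\Omega(\log^2d)}$ times that scale, and we omit these contributions. For instance, $|G_i|\le2\max_{x\in\Bfr}|\ip{w_i,x}|$ gives $\|G_i\|_{L^2}\lesssim\|w_i\|$. By \eqref{eq:cs}, every step of training therefore satisfies
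\begin{equation}\label{eq:step}
\|w_i^{(t+1)}\|=(1+o(1))\|w_i^{(t)}\|.
\end{equation}

\section{Stage I: Power Iteration}

\begin{theorem}\label{thm:one}
We have $T_1=\Theta(\log d/(\eta p))$. At $T_1$, we have $\|a_i\|\ge0.9\|w_i\|$ and
\[
\|w_i\|=(1\pm d^{-\Omega(1)})W,\qquad b_i=(1\pm d^{-\Omega(1)})b_*,\qquad |a_{ij}|=(\omega_{ij}\pm d^{-\Omega(1)})b_* .
\]
\end{theorem}

\subsection{Gradient Computations}

\begin{lemma}[small weights]\label{lem:small}
If all $\|w_l\|=O(W)$, then $V_i$ is within distance $\|w_i\|/d_1$ of $\frac N{N+1}\E[\chi_ih_i(x^{++})x^+]$.
\end{lemma}

\begin{proof}
On typical samples all similarities have size $\lesssim mW^2$, so $\pi_x=(1\pm d_1^{-2})/(N+1)$. Under the uniform weights the negatives contribute zero, because $h_i$ is odd and they are symmetric and independent of $x^+$.
\end{proof}

\subsection{The Learning Process at the Initial Stage}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
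Let $P=\M\M^\top$. Complementary masks delete the diagonal of the covariance $pP+\sigma^2\Id$, so $\E[x^+(x^{++})^\top]=p(P-\operatorname{diag}P)$. The matrix $p\operatorname{diag}P$ has operator norm $\widetilde O(1/d_1)$. Put $q=1-\eta\lambda+\eta pN/(N+1)$. With zero bias, Lemma~\ref{lem:small} gives
\[
w_i^{(t+1)}=qPw_i^{(t)}+(1-\eta\lambda)(\Id-P)w_i^{(t)}+\widetilde O(\eta\|w_i^{(t)}\|/d_1).
\]
Consider $t\le T_1$ with $q^t\le2K\sqrt{d_1/d}$. By induction, all norms are $O(W)$ and
\[
\big\|w_i^{(t)}-q^tPw_i^{(0)}-(1-\eta\lambda)^t(\Id-P)w_i^{(0)}\big\|\le q^t\,\widetilde O\big(W/(pd_1)\big)\le q^t\sigma_0/d .
\]
Here $\eta\lambda t\le d^{-\Omega(1)}$, so $\|w_i^{(t)}\|^2/\|w_i^{(0)}\|^2=(1\pm d^{-\Omega(1)})(1+q^{2t}d/d_1)$ for every $i$. Thus $T_1$ occurs in this range, and $q^{2T_1}d/d_1=(1\pm d^{-\Omega(1)})(K^2-1)$. The claims follow from $(K^2-1)(1+\varepsilon)=K^2$.
\end{proof}

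\section{Stage II: The Bias Clears the Noise}

Let $A=(1+\eta p)^{T_2-T_1}b_*=e^{\Theta(\ell^2)}b_*$.

\begin{theorem}\label{thm:two}
At $T_2$ we have $\|w_i\|=(1+o(1))W$ and $b_i=(1+o(1))b_*\log^5d\le A/\log^2d$. Moreover, $|a_{ij}|\le b_*$ for $j\notin\N_i$, and $|a_{ij}|\le5A$ for all $j$. Lucky pairs have $|a_{ij}|=(\omega_{ij}-1\pm o(\delta))A$.
\end{theorem}

We drop the neuron index in this section.

\begin{induct}\label{ih:two}
For $T_1\le t\le T_2$, every neuron satisfies:
\begin{enumerate}
\item[(a)] $\|w^{(t)}-w^{(T_1)}\|\le W/\ell$ and $b^{(t)}=(1+\eta/d)^{t-T_1}b^{(T_1)}$;
\item[(b)] $|a_j^{(t)}-a_j^{(T_1)}|\le b_*\log^{-1/5}d$ for $j\notin\N$;
\item[(c)] $|a_j^{(t)}|\le5(1+\eta p)^{t-T_1}b_*$ for all $j$.
\end{enumerate}
\end{induct}

\subsection{Gradient Computations}

\begin{lemma}\label{lem:two}
Let $\beta=\ell\log^{-1/4}d$. Under Induction Hypothesis~\ref{ih:two},
\[
\|V\|\le O(\beta W/d),\qquad \ip{V,\M_j}=pS_b(a_j)\pm O(\beta/d)(|a_j|+b_*).
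\]
\end{lemma}

\begin{proof}
Put $X=\ip{w,x^{++}}$, $X'=\ip{w,x^+}$ and $G=S_b(X)\mathbf 1\{|X'|\ge b\}$. By Lemma~\ref{lem:small}, it suffices to treat $\E[Gx^+]$. H\"older's inequality gives
\[
\E\ip{a,z}^{12}\le\E\Big[|\supp z|^{11}\sum_ka_k^{12}|z_k|\Big]=O(\ell^{12})\cdot\frac1d\sum_ka_k^{12}.
\]
The last average is $O(b_*^{12}\log^{-12/5}d)$. Indeed, Lemma~\ref{lem:init}(a) and hypothesis (b) handle $k\notin\N$, and the at most $r$ other indices contribute $\lesssim b_*^{12}/d$. Next, $X-\ip{a,z}$ has $L^{12}$ norm $O(\sigma W)=O(b_*\log^{-1/4}d)$. So $\|X\|_{L^{12}}=O(\ell b_*\log^{-1/5}d)$. Since $G^2\le X^{12}/b^{10}$,
\begin{equation}\label{eq:G}
\sigma\|G\|_{L^2}\le O(\ell^6\log^{-6/5}d)\,\sigma b_*\le\beta W/d .
\end{equation}
The first claim follows from \eqref{eq:cs}. For the second, split $\ip{\M_j,x^+}$ as in \eqref{eq:views}.

\emph{Signal.} For every real $u$ we have $|G-S_b(u)|\le|X-u|+|X'-u|$. If $|X'|\ge b$, this holds because $S_b$ is $1$-Lipschitz. Otherwise it holds because $G=0=S_b(X')$. Take $u=a_jz_j$. Given $z_j\ne0$, the right side has mean $O(\sigma W)$. Hence $\E[Gz_j]=pS_b(a_j)\pm O(p\sigma W)$, and $p\sigma W=O(\beta b_*/d)$.

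\emph{Mask.} By Lemma~\ref{lem:typ}(b), $|\E[G\ip{\M_j,\Sigma\M z}]|\lesssim b_*/\sqrt{d_1}$.

\emph{Noise.} Given $\DD$, $z$ and $(\Id-\DD)\xi$, the variable $G$ depends only on $\ip{\DD w,\xi}$. We may thus replace $\ip{\M_j,\DD\xi}$ by its conditional mean $\ip{\M_j,\DD w}\ip{\DD w,\xi}/\|\DD w\|^2$. By Lemma~\ref{lem:typ}(b,d), this has $L^2$ norm $O(\sigma)(|a_j|+b_*)/W$. Cauchy--Schwarz and \eqref{eq:G} finish the proof.
\end{proof}

\subsection{The Learning Process at the Second Stage}

\begin{proof}[Proof of Induction Hypothesis~\ref{ih:two} and Theorem~\ref{thm:two}]
Weight decay fits within the errors of Lemma~\ref{lem:two}. Each step moves $w$ by $O(\eta\beta W/d)$. So the bias is multiplied by exactly $1+\eta/d$, and the total movement is $O(\beta\ell W)$. This gives (a). If $j\notin\N$, then $|a_j|<b$ and $S_b(a_j)=0$. So $a_j$ moves by $O(\beta\ell b_*)$ in total, which gives (b).

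Let $y_n=|a_j^{(T_1+n)}|/((1+\eta p)^nb_*)$. Then $y_{n+1}\le y_n+O(\eta\beta/d)$, so $y_n\le4+o(1)$. This gives (c).

In the same units the bias is $(1\pm d^{-\Omega(1)})\theta^n$, where $\theta=(1+\eta/d)/(1+\eta p)$. As long as $|a_j|\ge b$, summing a geometric series gives
\[
y_n=\omega_j-\frac{p}{p-1/d}(1-\theta^n)\pm O(\beta\ell)=\omega_j-1+\theta^n\pm O(1/\ell).
\]
For a lucky pair, $\omega_j-1\ge\delta\gg1/\ell$, so $|a_j|\ge b$ persists. At $T_2$ we have $\theta^n=o(\delta)$, which completes the proof.
\end{proof}

\section{Stage III: One Recursion per Atom}

For $t\ge T_2$, define the \emph{energy} and the \emph{gain} of atom $j$ by
\[
F_j=\sum_{i\in\Mc_j}S_{b_i}(a_{ij})^2,\qquad
g_j=\E\sum_{x\in\Bfr}\pi_x\,z_j\big(z_j-z_j(x)\big)\in[0,2p].
\]
Its \emph{amplitude} is given by $A_j^{(T_2)}=A$ and $A_j^{(t+1)}=\big(1+\eta(g_j^{(t)}-\lambda)\big)A_j^{(t)}$. Also let
\[
y_{ij}=|a_{ij}|/A_j,\qquad R_i^{(t)}=\max_{T_2\le s\le t}\|w_i^{(s)}\|,\qquad \nu_i=R_i\log^4d/\sqrt d .
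\]

\begin{theorem}\label{thm:three}
For $t\in[T_3,T_*]$ we have $\rho/(2\Xi)\le A_j\le2\rho\Xi$, and $y_{ij}\le6$ for $j\in\N_i$. Lucky pairs have $y_{ij}=\omega_{ij}-1\pm o(\delta)$. Moreover, Theorem~\ref{thm:main}(d) holds.
\end{theorem}

\begin{induct}\label{ih:three}
For $T_2\le t\le T_*$:
\begin{enumerate}
\item[(a)] $R_i\le\rho\Xi^2$, $\|v_i\|\le\rho/\sqrt d$, $b_i\ge2\nu_i$, and $|a_{ik}|\le R_i\log d/\sqrt d$ for $k\notin\N_i$;
\item[(b)] $y_{ij}\le6$ and $b_i\le\delta A_j/8$ for $j\in\N_i$;
\item[(c)] $y_{ij}\ge\delta/4$ for lucky pairs.
\end{enumerate}
\end{induct}

\subsection{Gradient Computations}

This subsection assumes only part (a) of the hypothesis. On typical samples,
\begin{equation}\label{eq:pre}
\ip{w_i,x}=\sum_{k\in\N_i}a_{ik}z_k(x)+n_i(x),\qquad |n_i(x)|\le\nu_i\le b_i/2,
\end{equation}
where $n_i(x)=\sum_{k\notin\N_i}a_{ik}z_k(x)+\ip{w_i,x-\M z(x)}$. In particular $|h_i(x)|=O(R_i)$. Also $\chi_i=0$ outside the event $\mathcal A_i=\{\N_i\cap\supp z\ne\varnothing\}$, which has probability $O(p)$.

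Define the \emph{ideal softmax} on $\Bfr$ by
\[
\bar\pi_x\propto\exp\Big(\frac1\tau\sum_kF_kz_kz_k(x)\Big).
\]
It depends only on the latents. By \emph{flipping} $k$ we mean changing the sign of coordinate $k$ in all latents at once. This preserves both their joint law and $\bar\pi$.

Let $J_x=\supp z\cup\supp z(x)$. Call neuron $i$ \emph{shared at $x$} if $\mathcal A_i$ holds and $|\N_i\cap J_x|\ge2$. Let $\mu_i$ be the $\bar\pi$-mass of the samples at which $i$ is shared.

\begin{lemma}[comparison]\label{lem:compare}
On typical samples, $|\ip{f(x^+),f(x)}-\sum_kF_kz_kz_k(x)|\lesssim\rho^2$ and $\pi_x\le2\bar\pi_x$ for all $x\in\Bfr$. Moreover, for every $j$ and every $i\in\Mc_j$,
\[
\E\big[\|\pi-\bar\pi\|_1^2\mid z_j\ne0\big]\lesssim1/d,\qquad \E[\mu_i\mid z_j\ne0]\lesssim1/d .
\]
\end{lemma}

\begin{proof}
Only the $\lesssim d^\gamma$ neurons for which $\mathcal A_i$ holds contribute to either similarity. Suppose such a neuron is not shared at $x$, and let $k$ be its atom in $\supp z$. By \eqref{eq:pre},
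\[
h_i(x^+)h_i(x)=S_{b_i}(a_{ik})^2z_kz_k(x)\pm O(R_i\nu_i).
\]
Since $d^\gamma\rho^2=1$, these errors sum to $\lesssim d^{-1/2}$. By Lemma~\ref{lem:init}(b), only $O(\log^4d)$ neurons are shared at $x$, and each contributes $\lesssim\rho^2$. This proves the first claim.

If the logits of $\bar\pi$ change by $\Delta_x$ with $\max|\Delta_x|=o(1)$, then $\pi\le2\bar\pi$ and $\|\pi-\bar\pi\|_1=O(\sum_x\bar\pi_x|\Delta_x|)$. Hence $\|\pi-\bar\pi\|_1\lesssim d^{-1/2}+\rho^2\mu$, where $\mu\le1$ is the $\bar\pi$-mass of the samples at which some neuron is shared.

Fix an atom $l$ and condition on the other coordinates of $z$. The event $z_l\ne0$ has probability $p$. If $z_l=0$, then $\bar\pi$ does not depend on the variables $z_l(x)$. So $\{x:l\in J_x\}$ has expected $\bar\pi$-mass at most $2p$. Summing over $l\in\N_i\setminus\{j\}$ gives the bound for $\mu_i$.

For $\mu$, sum over the pairs of atoms that lie in a common $\N_i$. Given $z_j\neq0$, the $\lesssim d^\gamma$ pairs containing $j$ contribute $O(p)$ each. The $\lesssim d^{1+\gamma}$ other pairs contribute $O(p^2)$ each, since one member must lie in $\supp z$. Thus $\E[\mu\mid z_j\ne0]\lesssim d^{\gamma-1}$, and $\rho^4d^{\gamma-1}\le1/d$.
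\end{proof}

Define $\bar g_j$ like $g_j$, with $\bar\pi$ in place of $\pi$. The lemma gives $|g_j-\bar g_j|\lesssim d^{-3/2}$, so this difference is $o(\lambda)$.

\begin{lemma}[size of the gain]\label{lem:gain}
\leavevmode
\begin{enumerate}
\item[(a)] If $\max_kF_k\le d^{-0.1}$, then $g_j=(1\pm d^{-\Omega(1)})p$.
\item[(b)] If $F_j\le0.0005\,\tau\log d$, then $g_j\ge p\,e^{-F_j/\tau}/\polylog(d)$.
\item[(c)] If $F_j\ge\tau\log(Nd)$, then $g_j<\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to estimate $\bar g_j$, whose terms are all nonnegative. In case (a), $\bar\pi$ is uniform up to a factor $1\pm d^{-\Omega(1)}$ on typical samples. For (b), keep only the event $\supp z=\{j\}$, which has probability $p(1-p)^{d-1}\ge p/\polylog(d)$. On it, each negative with $z_j(x)=0$ has $\bar\pi_x\ge e^{-F_j/\tau}/(N+1)$. For (c), suppose $z_j\neq0$ and $z_j(x)\ne z_j$. Then the ideal logit of $x$ is at least $F_j/\tau$ below that of $x^{++}$. So $\bar g_j\le2pNe^{-F_j/\tau}\le2p/d$.
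\end{proof}

\begin{lemma}[common gain]\label{lem:grad}
We have
\[
V_i=\sum_{j\in\N_i}\big(g_jS_{b_i}(a_{ij})+e_{ij}\big)\M_j+e_i,\qquad
\|e_i\|\lesssim R_i/d^2,\quad |e_{ij}|\lesssim R_i/d^{3/2}.
\]
If $|a_{ij}|\ge2b_i$, then $|e_{ij}|\lesssim R_i/d^2$.
\end{lemma}

\begin{proof}
\emph{First order.} Define the following function of the latents:
\[
\bar G_i=\sum_{k\in\N_i}S_{b_i}(a_{ik})\,|z_k|\sum_x\bar\pi_x\big(z_k-z_k(x)\big).
\]
On typical samples, $G_i=\bar G_i=0$ outside $\mathcal A_i$. On $\mathcal A_i$ we claim that
\[
|G_i-\bar G_i|=O\big(\nu_i+R_i\mu_i+R_i\|\pi-\bar\pi\|_1\big).
\]
If $\supp z$ contains two atoms of $\N_i$, then $\mu_i=1$ and the claim is trivial. Suppose it contains only $k$. Then $h_i(x)=S_{b_i}(a_{ik})z_k(x)\pm\nu_i$ wherever $i$ is not shared, which proves the claim when $\chi_i=1$. When $\chi_i=0$, \eqref{eq:pre} forces $|S_{b_i}(a_{ik})|\le\nu_i$, so $|\bar G_i|\le2\nu_i$. Lemma~\ref{lem:compare} now gives
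\begin{equation}\label{eq:first}
\|G_i-\bar G_i\|_{L^2}\lesssim R_i/d,\qquad \E|G_i-\bar G_i|\lesssim R_i/d^{3/2}.
\end{equation}

Term $k$ of $\bar G_i$ is unchanged by flipping any other coordinate. Hence $\E[\bar G_iz_j]$ equals $\bar g_jS_{b_i}(a_{ij})$ for $j\in\N_i$, and vanishes for $j\notin\N_i$. Set
\[
e_{ij}=\E[G_iz_j]-g_jS_{b_i}(a_{ij}),\qquad e_i=\E[G_i\tilde x],\qquad \tilde x=x^+-\sum_{j\in\N_i}z_j\M_j .
\]
The first bound on $e_{ij}$ follows from \eqref{eq:first}. Since $x^+$ has mean $\M z$ given the latents, $\E[\bar G_i\tilde x]=0$. For every unit $u$ we have $\E[\ip{u,\tilde x}^2\mathbf 1_{\mathcal A_i}]\lesssim d^{-2}$, by Lemma~\ref{lem:typ}(c) and the independence of $\mathcal A_i$ from $(z_k)_{k\notin\N_i}$. Cauchy--Schwarz and \eqref{eq:first} give $|\ip{u,e_i}|\lesssim R_i/d^2$.

\emph{Second order.} Let $|a_{ij}|\ge2b_i$ and $z_j\ne0$. Wherever $i$ is not shared, \eqref{eq:pre} gives the exact formula $h_i(x)=S_{b_i}(a_{ij})z_j(x)+|z_j(x)|n_i(x)$. Also $\chi_i=1$ unless $\mu_i=1$. Using $\pi\le2\bar\pi$, we get
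\[
G_iz_j=S_{b_i}(a_{ij})\sum_x\pi_xz_j\big(z_j-z_j(x)\big)
+z_j\Big(n_i(x^{++})-\sum_x\pi_x|z_j(x)|n_i(x)\Big)\pm O(R_i\mu_i|z_j|).
\]
This also holds when $z_j=0$. The first term has mean exactly $g_jS_{b_i}(a_{ij})$, and the last has mean $\lesssim R_i/d^2$. Replacing $\pi$ by $\bar\pi$ in the middle term costs $\lesssim p\nu_i/\sqrt d\lesssim R_i/d^2$. After this replacement the middle term has mean zero. Indeed, $\ip{w_i,x-\M z(x)}$ is centered given the latents, and each remaining part $a_{ik}z_k(x)$ of $n_i(x)$ changes sign when we flip $k\ne j$.
\end{proof}

The dense directions need a finer bound, since $d_1$ may be any large polynomial.

\begin{lemma}[dense directions]\label{lem:dense}
Let $Y=\max_l\|w_l^\perp\|$ and $Y'=Y+\rho/\sqrt{d_1}$. For every unit vector $u$ with $\M^\top u=0$, we have $|\ip{u,V_i}|\lesssim d^{-3/2}Y'$.
\end{lemma}

\begin{proof}
Here $\ip{u,x^+}=\ip{u,\Sigma\M z}+2\ip{\DD u,\xi}$. The first summand is centered given the latents, so it is uncorrelated with $\bar G_i$. By \eqref{eq:first} and Lemma~\ref{lem:typ}(b), it contributes $\lesssim R_id^{-3/2}/\sqrt{d_1}$.

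For the second summand, note that $\|a_l\|_1\le rR_l+\sqrt d\,\|v_l\|\lesssim\rho$. So on typical samples,
\[
|\ip{w_l,\DD u}|\le\|w_l^\perp\|+\tfrac12|\ip{u,\Sigma\M a_l}|\lesssim Y'\qquad\text{for all }l.
\]
Condition on everything except $\DD\xi$. Then $Q_i$ is a Lipschitz function of $\DD\xi$, bounded by $H=2\max_{x\in\Bfr}|h_i(x)|\lesssim\|w_i\|$. Let $\partial$ denote the derivative in $\xi$ along $\DD u$, and let $\varphi$ be the Gaussian density of $\ip{w_i,x^+}$. Gaussian integration by parts gives
\[
\big|\E[G_i\ip{\DD u,\xi}]\big|\le\sigma^2\E\big[\chi_i|\partial Q_i|\big]+2\sigma^2H\,|\ip{w_i,\DD u}|\,\big(\varphi(b_i)+\varphi(-b_i)\big).
\]
The last term comes from the jumps of $\chi_i$, and is absent if $\DD w_i=0$. We now average both terms over the conditioning.

The logit of $x$ has derivative $\frac2\tau\sum_l\chi_l\ip{w_l,\DD u}h_l(x)$, of size $\lesssim d^\gamma\rho Y'$. Hence $|\partial Q_i|\lesssim Hd^\gamma\rho Y'\lesssim Y'$, and the first term contributes $\lesssim p\sigma^2Y'$.

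We always have $\varphi\le1/(\sigma\|\DD w_i\|)$. Outside $\mathcal A_i$, the points $\pm b_i$ typically lie more than $\log d$ standard deviations from the mean, which gives an extra factor $e^{-\Omega(\log^2d)}$. Next,
\[
\|w_i\|\cdot\frac{|\ip{w_i,\DD u}|}{\|\DD w_i\|}\lesssim Y'.
\]
If $\|a_i\|\ge\|w_i\|/2$, this follows from Lemma~\ref{lem:typ}(d). Otherwise $\|w_i\|\le2Y$, and the fraction is always at most $1$. So the second term contributes $\lesssim p\sigma Y'\lesssim d^{-3/2}Y'$.
\end{proof}

\subsection{The Learning Process at the Final Stage}

\begin{proof}[Proof of Induction Hypothesis~\ref{ih:three} and Theorem~\ref{thm:three}]
Theorem~\ref{thm:two} gives the hypothesis at $T_2$. Suppose it holds up to some iteration. The estimates below then hold up to the next iteration, and together they restore the hypothesis there.

\emph{Step 1: residuals.} Summing the errors $e_i$ of Lemma~\ref{lem:grad} against the weight decay gives
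\[
\big\|v_i^{(t)}-(1-\eta\lambda)^{t-T_2}v_i^{(T_2)}\big\|\lesssim R_i/(\lambda d^2)\le d^{-0.501}R_i .
\]
At $T_2$ we have $\|v_i\|\le(1+o(1))W$, and $|a_{ik}|\le b_*$ for $k\notin\N_i$. This yields the required bounds on $v_i$ and $a_{ik}$. Together with $y_{ij}\le6$ and \eqref{eq:step}, it also yields
\begin{equation}\label{eq:R}
R_i^{(t)}\le2W+O\Big(\max_{j\in\N_i,\ s\le t}A_j^{(s)}\Big),
\end{equation}
where an empty maximum is zero. Since $\lambda\ge d^{-1.499}$, Lemma~\ref{lem:dense} gives
\[
Y^{(t+1)}\le(1-\eta\lambda/2)Y^{(t)}+\eta\,d^{-3/2+O(\delta)}\rho/\sqrt{d_1}.
\]
As $Y^{(T_2)}\le2W$, we obtain $Y\lesssim\rho/(\lambda d^{3/2}\sqrt{d_1})$.

\emph{Step 2: amplitudes.} Parts (b) and (c) of the hypothesis and Lemma~\ref{lem:init}(c) give
\begin{equation}\label{eq:F}
\frac{\delta^2}{64\,\Xi}\,(A_j/\rho)^2\le F_j\le36\,\Xi\,(A_j/\rho)^2 .
\end{equation}
Let $T'$ be the first $t$ with $A(1+\eta p)^{t-T_2}\ge d^{-0.1}$, so that $\eta(T'-T_2)=O(\log d/p)$. By induction, Lemma~\ref{lem:gain}(a) applies up to $T'$, and in this period $A_j=(1+o(1))A(1+\eta p)^{t-T_2}$ for all $j$.

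After $T'$ we use the other two parts of that lemma. If $A_j\ge\rho\Xi$, then $F_j\ge\tau\log(Nd)$ and $A_j$ decreases. If $A_j\le\rho/\Xi$, then $F_j\le1$ and $A_j$ grows by a factor of at least $1+\eta p/\polylog(d)$. Consequently, $A_j\le2\rho\Xi$ throughout, and $A_j\ge d^{-0.1}/2$ after $T'$. Moreover, $A_j\ge\rho/(2\Xi)$ after some $T''$ with $\eta T''\lesssim d$. In particular $T''<T_3$. Now \eqref{eq:R} gives $R_i\le\rho\Xi^2$.

Finally, $\log(1+\eta(g_j-\lambda))\ge\eta g_j/2-2\eta\lambda$ and $A_j/A\le d^{O(1)}$. Therefore
\begin{equation}\label{eq:sum}
\sum_{T_2\le s<t}\eta g_j^{(s)}\le4\lambda\eta t+O(\log d).
\end{equation}

\emph{Step 3: biases.} Until the bias passes $b_{\max}$, neither $b_i$ nor $b_i/\|w_i\|$ decreases, so $b_i\ge2\nu_i$ is preserved. Afterwards $b_i\ge d^{-1/2}\ge2\nu_i$.

For an upper bound, first let $t\le T'$ and put $s=\eta(t-T_2)$. Since $g_j\ge0$, Lemma~\ref{lem:grad} shows that one step lowers $\|w_i\|$ by at most $\eta(\lambda+d^{-1.49})R_i$. The total decrease up to $T'$ is $o(R_i)$, so $\|w_i\|\ge R_i/2$. Thus each step multiplies $\|w_i\|$ by at least $1-\eta/(2d)$, and multiplies $b_i/\|w_i\|$ by at most $e^{2\eta/d}$. By \eqref{eq:R} and Theorem~\ref{thm:two},
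\begin{equation}\label{eq:b}
\frac{b_i}{A_j}\le O(e^{2s/d})\Big(\frac{b_i^{(T_2)}}{A_j}+\frac{b_i^{(T_2)}}{W}\Big)\le\frac{e^{-ps/2}}{\log d}+d^{-0.4}.
\end{equation}
Here we used $e^{2s/d}\le d^{O(1/\ell)}$ and $p\gg1/d$. After $T'$, the bound $b_i\le2b_{\max}$ gives $b_i/A_j\lesssim d^{-0.4}$. In both cases $b_i\le\delta A_j/8$.

\emph{Step 4: coefficients.} Let $j\in\N_i$. Whenever $|a_{ij}|\ge2b_i$, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:y}
y_{ij}^{(t+1)}=y_{ij}^{(t)}-\frac{\eta g_jb_i}{A_j^{(t+1)}}\pm\eta\,d^{-2+O(\delta)}\frac{R_i}{A_j}.
\end{equation}
By \eqref{eq:R}, we have $R_i/A_j\lesssim\sqrt d$ before $T''$, and $R_i/A_j\lesssim1$ afterwards. So the last terms sum to $\lesssim d^{-0.01}$, even up to $T_4$.

The bias terms sum to $O(1/\log d)$ up to $T'$, by \eqref{eq:b}. Between $T'$ and $T''$ they sum to $\lesssim d^{-0.4}$. Between $T''$ and $T_*$, \eqref{eq:sum} bounds their sum by
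\[
d^{O(\delta)}\,\frac{\lambda\eta T_*+1}{\rho\sqrt d}\lesssim d^{-0.001}.
\]
All of these sums are $o(\delta)$. A lucky pair has $|a_{ij}|\ge2b_i$ by the hypothesis, so $y_{ij}=\omega_{ij}-1\pm o(\delta)$. For any other pair with $j\in\N_i$, a step starting from $|a_{ij}|<2b_i$ ends with $y_{ij}=o(1)$, by the first bound on $e_{ij}$. The remaining steps obey \eqref{eq:y}. Hence $y_{ij}\le5+o(1)$, and the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (b)--(d) follow from Lemma~\ref{lem:init} and Theorem~\ref{thm:three}. It remains to prove (a). At most $\Xi d^{1+\gamma}$ neurons have $\N_i\ne\varnothing$, and the others have norm $O(W)$. So the regularizer is always $\lesssim\lambda d\le d^{-0.001}$. Before $T_2$ the loss is $\tau\log(N+1)+o(1)$, and $T_2/T\lesssim d^{-0.01}$.

From $T_2$ on, Lemma~\ref{lem:compare} shows that $L(f_t)$ is within $d^{-\Omega(1)}$ of the mean of
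\[
\bar L=\tau\log\Big(1+\sum_{x\in\Nfr}\ \prod_{k\in\supp z}e^{-F_kz_k(z_k-z_k(x))/\tau}\Big)\le\tau\log(N+1).
\]
Call atom $j$ \emph{light} if $F_j\le0.0005\,\tau\log d$. Suppose $\supp z$ has at least $k_0$ atoms, none of them light. Then $\E[\bar L\mid z]\le\tau N(p+d^{-0.0005})^{k_0}\le1/d$ for a large constant $k_0$. Hence
\[
L(f_t)\le\tau\log(N+1)\Big(\Pr(|\supp z|<k_0)+p\cdot\#\{\text{light atoms}\}\Big)+d^{-\Omega(1)} .
\]
The probability here is $(\log d)^{-C_z+o(1)}$. A light atom has $g_j\ge d^{-1.0005}/\polylog(d)$ by Lemma~\ref{lem:gain}(b). By \eqref{eq:sum}, the fraction of the first $T$ iterations that lie after $T_2$ and at which $j$ is light is
\[
\lesssim d^{1.0005}\big(\lambda+1/(\eta T)\big)\lesssim d^{-0.0005}.
\]
Averaging over $t$ proves (a).
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

The proof of Theorem~\ref{thm:main} does not depend on this section.

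\begin{proof}
(i) If $\N_i=\varnothing$, the two bounds give $\|w_i\|^2\le o(1)\|w_i\|^2$, so $w_i=0$. The same holds if the dense bound is assumed only coordinatewise, as in \cite{WL}. By \eqref{eq:step}, the weights never vanish. So all $m$ sets are nonempty, and some atom lies in at least $m/d$ of them.

(ii) The sample loss is nonnegative. By Jensen's inequality, it is also at least
\[
\tau\log(N+1)+\frac1{N+1}\sum_{x\in\Bfr}\ip{f(x^+),f(x)-f(x^{++})}.
\]
Given $\DD$ and $z=0$, the view $x^+$ is symmetric and independent of $\Bfr$. Since $f$ is odd, the sum then has mean zero. Thus $L(f)\ge(1-p)^d\,\tau\log(N+1)$.

(iii) Here $\gamma/2\ge0.001$, so the claim follows from Theorem~\ref{thm:main}(c).

(iv) By $T_3$, every bias has stopped at $(1+o(1))b_{\max}$. Continue from $T_3$ until $d^{0.002}T_*$, stopping earlier if $|a_{ij}|\le d^{-0.1}$ for some $j$ and $i\in\Mc_j^\star$.

The Stage III induction used $t\le T_*$, rather than $t\le T_4$, only to maintain part (c) of its hypothesis. Elsewhere that part enters only through \eqref{eq:F}, for which the neurons of $\Mc_j^\star$ with $\omega_{ij}\ge1+4\delta$ suffice. We check (c) for these neurons. Until we stop, \eqref{eq:y} applies to all of $\Mc_j^\star$, with bias terms that agree up to a factor $1+o(1)$. Some neuron of $\Mc_j^\star$ has $\omega_{ij}\le1+2\delta$, and its $y_{ij}$ stays positive. So the bias terms sum to at most $(2+o(1))\delta$. The neurons with $\omega_{ij}\ge1+4\delta$ therefore keep $y_{ij}\ge\delta$, and the induction continues.

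Since $A_j\in[\rho/(2\Xi),2\rho\Xi]$ and $\log(1+u)\le u$, we have
\[
\sum_{T_3\le s<t}\eta g_j^{(s)}\ge\lambda\eta(t-T_3)-O(\log d).
\]
At $t=d^{0.002}T_*$, the bias terms would thus sum to at least $d^{0.001-O(\delta)}\gg\delta$. So we must stop earlier. At the stopping time, \eqref{eq:step} and $\|v_i\|\le d^{-1/2}$ give the claim.
\end{proof}

\end{document}
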